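# Optimization of Long Sums of Dirichlet Eigenvalues over Unions of Balls and the Sticky Sphere Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of the first $k$ eigenvalues of the Dirichlet Laplacian is minimized over all unions of $m$ unit balls in $\mathbb R^d$, $d\ge2$, in the regime $k/m\to\infty$. Although Weyl's law favors disjoint balls, it is shown that the optimal balls stick together. The gain over disjoint balls is determined to leading order, uniformly in $m$, and is an explicit multiple of the largest number of contacts in a packing of $m$ unit balls. For fixed $m$, the minimizers approach packings with this number of contacts. In the plane, for every fixed $m\ge2$ and $k\to\infty$, the centers lie within $o(k^{-1/2})$ of a hexagonal lattice with spacing $2-\frac23\sqrt{m/k}$, and the optimal set is eventually connected with exactly $\lfloor 2m+1-\sqrt{12m-3}\rfloor$ holes. When $m$ also tends to infinity and $d=4,8,24$, the neighbors of most balls are asymptotically arranged as in the $D_4$, $E_8$ and Leech lattices. The results hold, with other constants, for the sum of the eigenvalues with indices between $\theta k$ and $k$, for any fixed $\theta\in[0,1)$.

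## 1 Introduction

Shapes that optimize the low eigenvalues of the Laplacian can seldom be described explicitly, but a simple geometry may emerge at high frequency. The rectangles of given area that minimize the $k$th Dirichlet eigenvalue converge to a square as $k\to\infty$ [1], and the planar minimizers of given perimeter converge to a disc [5]. The same question has been studied for eigenvalue sums [13] and for Riesz means [21]. Frank and Larson proved that the maximizers of the Riesz means of order at least one converge to a ball, both among convex sets of given volume [9] and among disjoint unions of convex sets [12]. Disjoint unions of scaled copies of a fixed domain were considered in [14]. In these works the pieces of a union do not overlap, so their positions have no effect on the spectrum.

Birgin, Fernandez, Haeser and Laurain [4] introduced a problem in which the positions are the only unknowns. They minimized the first eigenvalue over unions of $m$ discs of fixed radius, proved that a minimizer exists and is connected, and computed the gradient with respect to the centers. They also asked whether the centers form regular patterns. Their computations for $m\le10$ give a mixed answer: most of the best configurations are symmetric, but those for $m=5$ and $m=10$ are not.

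In this paper we ask what the balls do when they have to carry many eigenvalues. We minimize $\lambda_1+\dots+\lambda_k$, the ground state energy of $k$ free fermions, over unions of $m$ unit balls in $\mathbb R^d$, and let $k/m\to\infty$. Weyl's law forces the overlaps to disappear in the limit. However, all packings of $m$ open unit balls have exactly the same spectrum, so it is not clear that any packing should be preferred.

We prove that for fixed $m$ the minimizers select the packings with the largest number of touching pairs. These are the ground states of the *sticky sphere* model; see [3] for a survey. In the plane they were determined by Harborth [16] and by Heitmann and Radin [17], and it follows that the centers approach a piece of the hexagonal lattice for every fixed $m$. We also find the depth of the overlaps and the gain over disjoint balls, with their exact constants. The estimates are uniform in $m$, so they also describe all but $o(m)$ of the balls when $m$ and $k/m$ both tend to infinity. The low eigenvalues are not responsible for the phenomenon, since any fixed proportion $\theta<1$ of them may be dropped from the sum.

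The selection takes place below the accuracy of the two-term Weyl formula. At energy $\mu$, the remainder in the Riesz mean of order one is $o(\mu^{(d+1)/2})$ for a fixed Lipschitz set, with a small gain in the exponent for convex sets [9, 10]. Here the decisive term has order $\mu^{(d+3)/4}$, and the sets are nonconvex and degenerate as $\mu\to\infty$. We therefore compare the union directly with $m$ disjoint balls, by splitting the difference of the counting functions into parts of constant sign. Each part is evaluated with two classical tools, Kac's Brownian representation of the heat trace [19] and Karamata's Tauberian method [20]. Differences of Riesz means for Robin and Neumann conditions were studied in a related spirit in [11].

In Sect. 2 we state the problem, prove existence and establish the comparison with disjoint balls. The main result, Theorem 3, is proved in Sect. 3. The resulting patterns are described in Sect. 4, and open questions are collected in Sect. 5.

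**Notation:** We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\sharp$ for cardinality. The open unit ball of $\mathbb R^d$ is $B$, its volume is $\omega_d$, and $L_d:=(2\pi)^{-d}\omega_d=(4\pi)^{-d/2}/\Gamma(1+d/2)$. The Dirichlet eigenvalues of a bounded open set $U$, repeated according to multiplicity, are $\lambda_1(U)\le\lambda_2(U)\le\cdots$. We set
$$N_U(\mu):=\sharp\{j:\lambda_j(U)\le\mu\},\qquad R_U(\mu):=\int_0^\mu N_U=\sum_j(\mu-\lambda_j(U))_+ .$$
Weyl's law for the ball reads $N_B(\mu)\sim L_d\omega_d\mu^{d/2}$. The constants $C$, and those implied by $O(\cdot)$, depend only on $d$ and $\theta$.

## 2 Problem Setting and Spectral Asymptotics

Fix $d\ge2$ and $\theta\in[0,1)$. For $m\ge2$ and $\boldsymbol x=\{x_i\}_{i=1}^m\in\mathbb R^{dm}$, let $B_i:=x_i+B$ and $\Omega=\Omega(\boldsymbol x):=\bigcup_iB_i$. Given $k\ge1$, we consider the problem
$$\text{Minimize } F(\boldsymbol x):=\sum_{\theta k<j\le k}\lambda_j(\Omega(\boldsymbol x))\ \text{ over }\boldsymbol x\in\mathbb R^{dm}.\tag{1}$$
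The problem of [4] is the case $d=2$, $k=1$. Let $F^0$ be the value of $F$ for disjoint balls, and let
$$\Lambda:=\Big(\frac{k}{mL_d\omega_d}\Big)^{2/d}$$
be the Weyl approximation of their $k$th eigenvalue. In the plane, $\Lambda=4k/m$.

A formal computation indicates what to expect. Pushing two tangent balls together by a distance $\delta$ removes a volume of order $\delta^{(d+1)/2}$, which raises the eigenvalues. It also removes a piece of boundary of area of order $\delta^{(d-1)/2}$, which lowers them. The volume term in Weyl's formula carries an extra factor $\sqrt\Lambda$, so the two effects balance when $\delta$ has order $\Lambda^{-1/2}$. Each such overlap should then produce the same gain, and the best configuration should have as many of them as possible.

### 2.1 Existence of Solutions

The existence proof in [4] relies on Šverák's theorem, which is specific to the plane. A capacity argument works in every dimension.

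**Theorem 1** *Problem (1) has a solution for all $m$ and $k$.*

*Proof* The components of $\Omega(\boldsymbol x)$ have diameter at most $2m$. They can be translated separately without changing the spectrum, provided that they remain disjoint. We may thus restrict $\boldsymbol x$ to a compact set, and it suffices to prove that each $\lambda_j(\Omega(\boldsymbol x))$ is continuous.

Let $\boldsymbol x^n\to\boldsymbol x$. Every compact subset of $\Omega(\boldsymbol x)$ lies in $\Omega(\boldsymbol x^n)$ for large $n$, so the min-max principle gives upper semicontinuity. Take a subsequence realizing $\liminf\lambda_j(\Omega(\boldsymbol x^n))$ along which the first $j$ eigenfunctions converge weakly in $H^1(\mathbb R^d)$ and strongly in $L^2$. Their limits $u_1,\dots,u_j$ are orthonormal and vanish almost everywhere outside $\Omega(\boldsymbol x)$.

The points lying on two distinct spheres $\partial B_i$ form a set of finite $(d-2)$-dimensional measure, hence of zero capacity. The complement of $\Omega(\boldsymbol x)$ has positive density at each of its other points. Since quasi every point is a Lebesgue point of an $H^1$ function, each $u_l$ vanishes quasi everywhere outside $\Omega(\boldsymbol x)$. Therefore $u_l\in H^1_0(\Omega(\boldsymbol x))$; see [18, Sect. 3.3]. The min-max principle, applied to the span of the $u_l$, gives lower semicontinuity. $\square$

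### 2.2 Sensitivity of the Spectrum to Overlaps

Nothing is known in advance about the minimizers, so our estimate must hold for all configurations. We first set aside the balls that overlap deeply.

**Definition 1** The ball $B_i$ is *crowded* if $|x_i-x_j|<1.99$ for some $j\ne i$. Let $n$ be the number of crowded balls, $I$ the set of indices of the other balls, and $\Omega':=\bigcup_{i\in I}B_i$. Let $E$ be the set of pairs $e=\{i,j\}\subset I$ with $0<|x_i-x_j|<2$. For such a pair, the *overlap* is $\delta_e:=2-|x_i-x_j|$ and the *lens* is $B_i\cap B_j$. The *window* $W_e$ is the intersection of the lens with the hyperplane bisecting $[x_i,x_j]$.

The window is a $(d-1)$-dimensional ball whose radius $a_e$ satisfies
$$a_e^2=\delta_e(1-\delta_e/4),\qquad a_e<1/10.\tag{2}$$
We introduce the total area of the windows and the lost volumes
$$A:=\omega_{d-1}\sum_{e\in E}a_e^{d-1},\qquad V:=m\omega_d-|\Omega|,\qquad V':=(m-n)\omega_d-|\Omega'|.$$

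**Lemma 1** *Each ball meets at most $C$ uncrowded balls, so that $\sharp E\le Cm$. The lenses of distinct pairs in $E$ are more than $3/4$ apart. Moreover,*
$$\sum_{e\in E}a_e^{d+1}\le\frac{d+1}{2\omega_{d-1}}V'\le\sum_{e\in E}(1+a_e^2)a_e^{d+1},\tag{3}$$
*and there is $v_0>0$, depending only on $d$, such that*
$$V=V'+n\omega_d-|\Omega\setminus\Omega'|\ge V'+v_0n.\tag{4}$$

*Proof* The first claim holds because uncrowded centers are at least $1.99$ apart. The lens of $e=\{i,j\}$ lies within distance $a_e$ of $\bar x_e:=(x_i+x_j)/2$. If $e'=\{i,l\}$ is another pair, then $|\bar x_e-\bar x_{e'}|=|x_j-x_l|/2\ge0.995$. If $e'=\{l,l'\}$ is disjoint from $e$, then
$$4|\bar x_e-\bar x_{e'}|^2=\sum_{r\in e,\,r'\in e'}|x_r-x_{r'}|^2-|x_i-x_j|^2-|x_l-x_{l'}|^2\ge4(1.99)^2-8>4.$$
In both cases the lenses are more than $3/4$ apart, by (2).

In particular, $V'$ is the sum of the volumes of the lenses. A lens has volume $2\omega_{d-1}\int_0^{a_e}r^d(1-r^2)^{-1/2}dr$, which gives (3).

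Let $2v_0$ be the volume common to two unit balls with centers $1.99$ apart, and let $\nu(z)$ be the number of crowded balls containing $z$. Each crowded ball has a subset of volume $2v_0$ on which $\nu\ge2$. The union of the crowded balls therefore has volume $\sum_{i\notin I}\int_{B_i}\nu^{-1}\le n(\omega_d-v_0)$. This union contains $\Omega\setminus\Omega'$, and (4) follows. $\square$

For $\{i,j\}\in E$ and $i\in I$, define the *caps* and the *cells*
$$H_{ij}:=\{z\in B_i:|z-x_j|\le|z-x_i|\},\qquad P_i:=B_i\setminus\bigcup_{j:\{i,j\}\in E}H_{ij}.$$
Each cap is one half of a lens. By Lemma 1, $\Omega'$ is the disjoint union of the open cells $P_i$ and the windows $W_e$.

The next lemma measures in how many ways a small set can be placed inside these domains. We write $U\ominus K:=\{v\in\mathbb R^d:v+K\subset U\}$.

**Lemma 2** *Let $K$ be a nonempty compact connected set of diameter $\rho$. For $e=\{i,j\}\in E$, let $w_e$ be the width of $K$ in the direction $x_j-x_i$. Then*
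$$\sum_{i\in I}\big(|B_i\ominus K|-|P_i\ominus K|\big)=V'+O\Big(\rho\sum_ea_e^d+m\rho^d\Big),\tag{5}$$
$$|\Omega'\ominus K|-\sum_{i\in I}|P_i\ominus K|=\omega_{d-1}\sum_ew_ea_e^{d-1}+O\Big(\rho^2\sum_ea_e^{d-2}+m\rho^d\Big),\tag{6}$$
$$|\Omega\ominus K|-|\Omega'\ominus K|=|\Omega\setminus\Omega'|+O\big(n(\rho+\rho^d)\big).\tag{7}$$

*Proof* If $\rho>1/2$, the left-hand sides and the main terms of (5) and (6) are $O(m\rho^d)$. For these two formulas we may thus assume $\rho\le1/2$, so that a translate of $K$ meets at most one lens. All the volumes below are unchanged when $K$ is translated.

The left-hand side of (5) is the sum, over all caps, of the volumes of the sets
$$X_{ij}:=\{v:\ v+K\subset B_i,\ (v+K)\cap H_{ij}\neq\emptyset\}.$$
Fix a cap, and write $a=a_e$ and $h=\sqrt{1-a^2}$. Choose coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$ with $x_i=0$ and $x_j=(0,2h)$, and translate $K$ so that $0\in K\subset\{z\le0\}$. Then $H_{ij}=B\cap\{z\ge h\}$ and $X_{ij}=\{v\in H_{ij}:v+K\subset B\}$. Since $\rho<h$, we obtain
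$$\{(y,z):z\ge h,\ (|y|+\rho)^2+z^2<1\}\subset X_{ij}\subset H_{ij}.$$
At each height, the sections of the first and last sets are balls of radius at most $a$, and their radii differ by at most $\rho$. The cap has height $1-h\le a^2$. Hence $|X_{ij}|=|H_{ij}|+O(\rho a^d)$, which proves (5).

Since $K$ is connected, a translate of $K$ contained in $\Omega'$ either lies in one cell or meets exactly one window. The left-hand side of (6) is therefore $\sum_e|X_e|$, where
$$X_e:=\{v:\ v+K\subset\Omega',\ (v+K)\cap W_e\ne\emptyset\}.$$
Now place the two centers at $(0,\pm h)$ and assume $0\in K$. The set $(y,z)+K$ meets the hyperplane of the window exactly when $z$ belongs to a certain interval $J$ of length $w_e$. The cylinder $\{|y|<a,\ |z|\le\rho\}$ lies in $B_i\cup B_j$. Consequently,
$$\{|y|<a-\rho\}\times J\subset X_e\subset\{|y|<a+\rho\}\times J.$$
As $w_e\le\rho$, this gives $|X_e|=\omega_{d-1}w_ea^{d-1}+O(\rho^2a^{d-2}+\rho^d)$, which proves (6).

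For (7), let $\rho$ be arbitrary and $0\in K$. Let $U$ be the union of the crowded balls. At most $Cn$ balls meet $U$; let $\Sigma$ be the union of their boundaries. If $\operatorname{dist}(v,\Sigma)>\rho$, each of these balls either contains $v+K$ or misses it. Thus either $v+K$ misses $U$, or it lies in $U\cap\Omega'$, or it lies in $U\setminus\Omega'$. In all three cases,
$$v\in(\Omega\ominus K)\setminus(\Omega'\ominus K)\iff v\in\Omega\setminus\Omega'.$$
The $\rho$-neighborhood of $\Sigma$ has volume $O(n(\rho+\rho^d))$, and (7) follows. $\square$

We also need a uniform version of Karamata's theorem, which is proved by the usual argument [20, Chap. I]. For a function $\xi$ on $(0,\infty)$, put $\hat\xi(t):=t\int_0^\infty e^{-ts}\xi(s)\,ds$.

**Lemma 3** *For all $\alpha,\epsilon>0$ there is an integer $M$ with the following property. If $\xi\ge0$ is measurable, $b,r\ge0$, $\mu>0$, and*
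$$|\hat\xi(t)-b\,\Gamma(\alpha+1)t^{-\alpha}|\le r\quad\text{for }t=1/\mu,\,2/\mu,\dots,M/\mu,$$
*then*
$$\Big|\frac1\mu\int_0^\mu\xi-\frac{b\mu^\alpha}{\alpha+1}\Big|\le\epsilon b\mu^\alpha+Mr.$$

*Proof* Approximate the function $u^{-1}\mathbf 1_{[1/e,1]}(u)$ on $[0,1]$ from above and below, first by continuous functions and then by polynomials. Multiplying by $u$ and setting $u=e^{-s}$, we obtain functions $f_\pm(s)=\sum_{l=1}^Mc_l^\pm e^{-ls}$ such that
$$f_-\le\mathbf 1_{[0,1]}\le f_+\ \text{ on }[0,\infty),\qquad\int_0^\infty(f_+-f_-)s^\alpha ds\le\epsilon.$$
Increase $M$ so that $\sum_l|c_l^\pm|\le M$. Since $\xi\ge0$, the mean $\mu^{-1}\int_0^\mu\xi$ lies between the two numbers
$$\frac1\mu\int_0^\infty f_\pm(s/\mu)\xi(s)\,ds=\sum_l\frac{c_l^\pm}l\,\hat\xi(l/\mu).$$
These differ from $b\mu^\alpha\int_0^\infty f_\pm s^\alpha ds$ by at most $Mr$. $\square$

We can now compare an arbitrary union with $m$ disjoint balls. The main terms are those suggested by the two-term Weyl formula. What matters is that the remainder is small relative to the effect of the overlaps.

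**Theorem 2** *Let $Q(\mu):=m\mu^{(d-1)/4}+V\mu^{d/2}$. As $\mu\to\infty$, uniformly in $m$ and $\boldsymbol x\in\mathbb R^{dm}$,*
$$R_\Omega(\mu)-mR_B(\mu)=\frac{L_{d-1}}{d+1}A\mu^{\frac{d+1}2}-\frac{2L_d}{d+2}V\mu^{\frac{d+2}2}+o\big(\mu Q(\mu)\big).\tag{8}$$
*Each of the two main terms is $O(\mu Q(\mu))$.*

*Proof* By domain monotonicity, the functions
$$\xi_1:=\sum_{i\in I}(N_{B_i}-N_{P_i}),\qquad\xi_2:=N_{\Omega'}-\sum_{i\in I}N_{P_i},\qquad\xi_3:=N_\Omega-N_{\Omega'}$$
are nonnegative. They satisfy
$$N_\Omega-mN_B=-\xi_1+\xi_2+\xi_3-nN_B.\tag{9}$$

Let $K$ be the range of a Brownian bridge from $0$ to $0$ in time $t$, for the Brownian motion generated by $\Delta$. For every bounded open set $U$, the probabilistic formula for the Dirichlet heat kernel [23, Chap. 1] gives
$$\hat N_U(t)=\sum_je^{-t\lambda_j(U)}=(4\pi t)^{-d/2}\,\mathbb E|U\ominus K|.$$
The diameter of $K$ has finite moments, and scaling gives $\mathbb E\rho^l=O(t^{l/2})$ for $1\le l\le d$. By the reflection principle, the maximum of one coordinate of the bridge exceeds $r>0$ with probability $e^{-r^2/t}$. Hence $\mathbb Ew_e=\sqrt{\pi t}$. Taking expectations in Lemma 2, we obtain for $t\le1$
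$$\begin{aligned}
\hat\xi_1(t)&=(4\pi t)^{-d/2}V'+O\Big(t^{-\frac{d-1}2}\sum_ea_e^d+m\Big),\\
\hat\xi_2(t)&=\tfrac12(4\pi t)^{-\frac{d-1}2}A+O\Big(t^{-\frac{d-2}2}\sum_ea_e^{d-2}+m\Big),\\
\hat\xi_3(t)&=(4\pi t)^{-d/2}|\Omega\setminus\Omega'|+O\big(nt^{-\frac{d-1}2}\big).
\end{aligned}\tag{10}$$

For $0\le l\le d+1$ we have $(a_e\mu^{1/4})^l\le1+(a_e\mu^{1/4})^{d+1}$. Summing over $E$ and using Lemma 1, we get
$$\sum_ea_e^l\le C\mu^{-\frac{l+d-1}4}Q(\mu).$$
By (4), we also have $(V'+n)\mu^{d/2}\le CQ(\mu)$. The choices $l=d$ and $l=d-2$ now show that all the remainders in (10) are $O(\mu^{-1/4}Q(\mu))$ for $1/\mu\le t\le1$. The choice $l=d-1$ gives $A\mu^{(d-1)/2}\le CQ(\mu)$, which proves the last assertion of the theorem.

Apply Lemma 3 to $\xi_1$, $\xi_2$ and $\xi_3$, with $(\alpha,b)$ equal to
$$\big(\tfrac d2,\ L_dV'\big),\qquad\big(\tfrac{d-1}2,\ \tfrac12L_{d-1}A\big),\qquad\big(\tfrac d2,\ L_d|\Omega\setminus\Omega'|\big),$$
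respectively. In each case $b\mu^\alpha\le CQ(\mu)$. For $\mu\ge M$, the error in Lemma 3 is thus at most $C(\epsilon+M\mu^{-1/4})Q(\mu)$. Since $\epsilon$ is arbitrary, each of the three integrals over $[0,\mu]$ equals $b\mu^{\alpha+1}/(\alpha+1)+o(\mu Q(\mu))$, uniformly in $m$ and $\boldsymbol x$. Finally, Weyl's law for the ball gives
$$nR_B(\mu)=\frac{2L_d}{d+2}\,n\omega_d\,\mu^{\frac{d+2}2}+o(\mu Q(\mu)).$$
Integrating (9) and using the identity in (4), we obtain (8). $\square$

## 3 Asymptotic Analysis of the Minimizers

Throughout this section we consider an arbitrary sequence of pairs $(m,k)$ with $m\ge2$ and $k/m\to\infty$. The number $m$ may be bounded or not. Configurations depend on the term of the sequence, and $o(\cdot)$ refers to the limit along it.

### 3.1 Evaluation of the Objective Function

The rescaled gain produced by one overlap will be
$$\phi(s):=p\,s^{\frac{d-1}2}-q\,s^{\frac{d+1}2},$$
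where
$$p:=\frac{\omega_{d-1}L_{d-1}}{d+1}\big(1-\theta^{1+\frac1d}\big),\qquad q:=\frac{4\omega_{d-1}L_d}{(d+1)(d+2)}\big(1-\theta^{1+\frac2d}\big).$$
This function increases strictly on $[0,\sigma]$ and decreases strictly on $[\sigma,\infty)$. Its maximum point and maximum value are
$$\sigma:=\frac{(d-1)p}{(d+1)q},\qquad g:=\phi(\sigma)=\frac{2p}{d+1}\sigma^{\frac{d-1}2}.\tag{11}$$
For $d=2$ and $\theta=0$ one finds $\sigma=4/3$ and $g=8/(9\sqrt3\,\pi)$.

For a configuration $\boldsymbol x$, define the rescaled quantities
$$s_e:=a_e^2\sqrt\Lambda,\qquad\mathcal V:=\frac{d+1}{2\omega_{d-1}}V\Lambda^{\frac{d+1}4},\qquad G(\boldsymbol x):=\Lambda^{-\frac{d+3}4}\big(F^0-F(\boldsymbol x)\big).$$
By (3) and (4),
$$\mathcal V\ge\sum_es_e^{\frac{d+1}2}+C^{-1}n\Lambda^{\frac{d+1}4}.\tag{12}$$

**Lemma 4** *Suppose that the configurations $\boldsymbol x$ satisfy $V=o(m)$, or that they satisfy $F(\boldsymbol x)\le F^0$. Then*
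$$G(\boldsymbol x)=p\sum_es_e^{\frac{d-1}2}-q\mathcal V+o(m+\mathcal V).\tag{13}$$

*Proof* Since $A+V\le Cm$, Theorem 2 and Weyl's law for the ball give
$$R_\Omega(\mu)=\frac{2L_d}{d+2}|\Omega|\mu^{1+d/2}+o(m\mu^{1+d/2}),$$
uniformly in $m$ and $\boldsymbol x$. The value $N_\Omega(\mu)$ lies between the difference quotients of $R_\Omega$ on $[(1-\epsilon)\mu,\mu]$ and $[\mu,(1+\epsilon)\mu]$. Setting $\beta:=|\Omega|/(m\omega_d)\in(0,1]$, we deduce that
$$N_\Omega(r\Lambda)/k=\beta r^{d/2}+o(1)\quad\text{for each fixed }r>0.$$
On any subsequence where $\beta\to\beta_0$, it follows that
$$\lambda_j(\Omega)/\Lambda\to(u/\beta_0)^{2/d}\quad\text{whenever }j/k\to u>0,\tag{14}$$
the limit being infinite if $\beta_0=0$. By bounded convergence, or by Fatou's lemma if $\beta_0=0$,
$$\frac{F(\boldsymbol x)}{k\Lambda}\to\beta_0^{-2/d}\int_\theta^1u^{2/d}du.$$
This also applies to a union $\Omega^0$ of $m$ disjoint balls, for which $\beta=1$. Hence $F(\boldsymbol x)\le F^0$ forces $\beta_0=1$. Under either hypothesis of the lemma we thus have $\beta\to1$.

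Let $S_j(U):=\lambda_1(U)+\dots+\lambda_j(U)$. Then $S_j(U)=\max_\mu\,(j\mu-R_U(\mu))$, and the maximum is attained at $\mu=\lambda_j(U)$. With $D:=R_\Omega-mR_B$, this yields
$$D(\lambda_j(\Omega))\le S_j(\Omega^0)-S_j(\Omega)\le D(\lambda_j(\Omega^0)).$$
If $j/k\to u>0$, both arguments of $D$ equal $(u^{2/d}+o(1))\Lambda$, by (14). The two assertions of Theorem 2 then give
$$S_j(\Omega^0)-S_j(\Omega)=u^{1+\frac1d}\frac{L_{d-1}}{d+1}A\Lambda^{\frac{d+1}2}-u^{1+\frac2d}\frac{2L_d}{d+2}V\Lambda^{\frac{d+2}2}+o(\Lambda Q(\Lambda)).$$
Take $j=k$ and, if $\theta>0$, subtract the same formula for $j=\lfloor\theta k\rfloor$. Since $\Lambda Q(\Lambda)\le C\Lambda^{(d+3)/4}(m+\mathcal V)$, we obtain (13). $\square$

### 3.2 Reduction to the Contact Number Problem

**Definition 2** A *packing* is a configuration whose centers are at least $2$ apart, and a *contact* is a pair of centers at distance $2$. Let $c_d(m)$ be the largest number of contacts in a packing of $m$ balls. A packing that attains it is a *sticky ground state*. For $0<\eta\le1$, let $c_d(m,\eta)$ be the largest number of pairs at distance at most $2$ among $m$ points that are at least $2-\eta$ apart.

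Clearly $m-1\le c_d(m)\le c_d(m,\eta)\le Cm$, and $c_d(m,\eta)$ is nondecreasing in $m$. The following lemma shows that small overlaps cannot create many additional neighbors.

**Lemma 5**

(i) *In a configuration attaining $c_d(m,\eta)$, the graph of pairs at distance at most $2$ is connected.*

(ii) *For fixed $m$, we have $c_d(m,\eta)=c_d(m)$ when $\eta$ is small enough.*

(iii) *For every $\epsilon>0$ there is $\eta>0$ such that $c_d(m,\eta)\le c_d(m)+\epsilon m$ for all $m$.*

*Proof* If the graph is disconnected, translate one component towards the remaining points until its distance from them first equals $2$. This preserves the separation and adds an edge, which proves (i).

By (i), extremal configurations have diameter at most $2m$. As $\eta\to0$, a subsequence with a fixed graph converges, after translations, to a packing in which every edge is a contact. This proves (ii), because $c_d(m,\eta)$ is monotone in $\eta$.

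For (iii), cut an extremal configuration by a randomly translated grid of cubes of side $L$. Each edge is cut with probability at most $2d/L$, so some grid cuts at most $Cm/L$ edges. Fix $L$ with $C/L\le\epsilon$. Each cube contains at most $m_0$ points, where $m_0$ depends only on $L$ and $d$. Choose $\eta$ so that (ii) applies to all cardinalities up to $m_0$. If the occupied cubes contain $m_1,m_2,\dots$ points, at most $\sum_lc_d(m_l)$ edges are uncut. This sum is at most $c_d(m)$, since packings can be placed far from each other. $\square$

We are now ready to prove the main result.

**Theorem 3** *Fix $d\ge2$ and $\theta\in[0,1)$, and let $\sigma$ and $g$ be given by (11). Let $m\ge2$ and $k/m\to\infty$, and let $\boldsymbol x^\star$ be any solutions of (1). Then*
$$F(\boldsymbol x^\star)=F^0-(g+o(1))\,c_d(m)\,\Lambda^{\frac{d+3}4}.\tag{15}$$
*Moreover, for each $\epsilon>0$ one can delete $o(m)$ balls so that the remaining balls form $c_d(m)+o(m)$ overlapping pairs, each of which satisfies*
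$$\big|\sqrt\Lambda\,(2-|x_i^\star-x_j^\star|)-\sigma\big|<\epsilon.\tag{16}$$

*Proof* We first construct a competitor. Let $\boldsymbol y$ be a sticky ground state and set $\boldsymbol x:=(1-\sigma/(2\sqrt\Lambda))\boldsymbol y$. Every overlap is at most $\sigma/\sqrt\Lambda$, so no ball is crowded once $\Lambda$ is large. By (2), every $e\in E$ has $s_e\le\sigma$ and hence $\phi(s_e)\ge0$. The contacts of $\boldsymbol y$ have $s_e=\sigma+o(1)$. By (3), we have $V=o(m)$ and $\mathcal V=\sum_es_e^{(d+1)/2}+o(m)=O(m)$. Lemma 4 now gives
$$G(\boldsymbol x^\star)\ge G(\boldsymbol x)=\sum_e\phi(s_e)+o(m)\ge g\,c_d(m)-o(m).\tag{17}$$

From now on, all quantities refer to $\boldsymbol x^\star$. Since $G(\boldsymbol x^\star)\ge0$, Lemma 4 applies. The inequality $ps^{(d-1)/2}\le C+\frac q2s^{(d+1)/2}$, together with (12) and $\sharp E\le Cm$, yields
$$0\le Cm-\tfrac q2\mathcal V+o(m+\mathcal V).$$
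Thus $\mathcal V=O(m)$. It follows from (12) that $n=o(m)$, and from (12) and (13) that
$$G(\boldsymbol x^\star)\le\sum_e\phi(s_e)+o(m).\tag{18}$$

Next we count the overlapping pairs. Fix $\eta\in(0,1]$. A pair with $\delta_e>\eta$ has $s_e\ge\eta\sqrt\Lambda/2$, so by (12) there are only $o(m)$ such pairs. Deleting their balls removes $o(m)$ pairs from $E$, by Lemma 1. The remaining uncrowded centers are at least $2-\eta$ apart, whence $\sharp E\le c_d(m,\eta)+o(m)$. Since $\eta$ is arbitrary, Lemma 5(iii) gives $\sharp E\le c_d(m)+o(m)$.

Combining this bound with (17) and (18), we find
$$g\,c_d(m)-o(m)\le G(\boldsymbol x^\star)\le\sum_e\phi(s_e)+o(m)\le g\,\sharp E+o(m)\le g\,c_d(m)+o(m).$$
Since $c_d(m)\ge m/2$, this proves (15). It also proves that
$$\sharp E=c_d(m)+o(m),\qquad\sum_e\big(g-\phi(s_e)\big)=o(m).$$
The function $g-\phi$ is nonnegative, and it has a positive lower bound on $\{|s-\sigma|\ge\epsilon/2\}$. Hence only $o(m)$ pairs have $|s_e-\sigma|\ge\epsilon/2$. Delete their balls and all the crowded balls. There remain $c_d(m)+o(m)$ overlapping pairs. For these, (2) gives $\sqrt\Lambda\,\delta_e=s_e+o(1)$ uniformly, and (16) follows. $\square$

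## 4 Regular Patterns

### 4.1 A Fixed Number of Balls

When $m$ is fixed, an integer that is $o(m)$ eventually vanishes. Theorem 3 then gives exact information.

**Theorem 4** *Fix $d\ge2$, $\theta\in[0,1)$ and $m\ge2$. For all sufficiently large $k$, every solution $\boldsymbol x^\star$ of (1) has the following properties.*

(i) *Exactly $c_d(m)$ pairs of balls overlap, no two balls are tangent, and no three closed balls have a common point.*

(ii) *The set $\Omega(\boldsymbol x^\star)$ is connected, and its first Betti number is $c_d(m)-m+1$.*

*As $k\to\infty$, every overlap equals $(\sigma+o(1))\Lambda^{-1/2}$. Up to translations the solutions remain bounded, and all their limit points are sticky ground states. In particular, if $m\le d+1$, the centers converge up to isometries to the vertices of a regular simplex of edge $2$.*

*Proof* It suffices to consider an arbitrary sequence of solutions with $k\to\infty$. Eventually no ball is deleted in Theorem 3, and this gives the number and the size of the overlaps.

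Choose $\eta$ as in Lemma 5(ii). For large $k$ the centers are at least $2-\eta$ apart, so at most $c_d(m)$ pairs are at distance at most $2$. The overlapping pairs already account for this number. Hence there is no tangency, and the overlap graph is connected by Lemma 5(i). Three closed balls with a common point would overlap pairwise, which contradicts the separation of the lenses in Lemma 1. By the nerve theorem, $\Omega(\boldsymbol x^\star)$ is homotopy equivalent to the overlap graph, and (ii) follows.

Connectedness bounds the diameter. Any limit point is a packing in which the $c_d(m)$ overlapping pairs have become contacts. Finally, $c_d(m)=\binom m2$ for $m\le d+1$. $\square$

The planar sticky ground states are described by the following result [16, 17]; see also [8].

**Theorem 5** (Harborth, Heitmann–Radin) *One has $c_2(m)=\lfloor3m-\sqrt{12m-3}\rfloor$. The centers of every planar sticky ground state belong to a hexagonal lattice with spacing $2$. For $m\ge3$, its contact graph is a triangulation of a simple polygon by equilateral triangles.*

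**Theorem 6** *Let $d=2$, and fix $\theta\in[0,1)$ and $m\ge2$. For all sufficiently large $k$, every optimal set is connected and has exactly*
$$\big\lfloor2m+1-\sqrt{12m-3}\big\rfloor$$
*holes. Moreover, there are sticky ground states $\boldsymbol y$, depending on the solutions $\boldsymbol x^\star$, such that*
$$\boldsymbol x^\star=\Big(1-\frac\sigma4\sqrt{m/k}\Big)\boldsymbol y+o(k^{-1/2})\quad\text{as }k\to\infty.\tag{19}$$
*For $\theta=0$, the lattice spacing in (19) is $2-\frac23\sqrt{m/k}$, and*
$$\min_{\boldsymbol x}\sum_{j=1}^k\lambda_j(\Omega(\boldsymbol x))=F^0-\Big(\frac8{9\sqrt3\,\pi}+o(1)\Big)\big\lfloor3m-\sqrt{12m-3}\big\rfloor\Big(\frac{4k}m\Big)^{5/4}.$$

*Proof* Everything except (19) follows from Theorems 3, 4 and 5, with $\Lambda=4k/m$. It suffices to prove (19) along subsequences on which the overlap graph is fixed and the translated solutions converge to a sticky ground state $\boldsymbol y$. The overlap graph is then the contact graph of $\boldsymbol y$.

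In the configuration $\boldsymbol z:=(1-\frac\sigma4\sqrt{m/k})^{-1}\boldsymbol x^\star$, every edge has length $2+o(k^{-1/2})$. After a rigid motion tending to the identity, we have $z_i=y_i+o(k^{-1/2})$ at both ends of one edge. This settles the case $m=2$.

Near an equilateral triangle, the third vertex is a smooth function of the other two vertices and of its distances to them. Since $\boldsymbol z\to\boldsymbol y$, the estimate passes from two vertices of any triangle of the graph to the third. Any two triangles in a triangulated simple polygon are joined by a chain of triangles with common sides. The estimate therefore reaches every vertex. $\square$

**Remark 1** For $m=3,4,5,7$, the limiting patterns are the equilateral triangle, the rhombus made of two such triangles, the trapezoid made of three, and the centered regular hexagon. The minimizers differ in two respects from those for $k=1$. The latter are expected in [4] to be simply connected, whereas here holes are present for every $m\ge3$. Also, the computed solutions for $k=1$ often violate, or nearly violate, the general position hypothesis [4, Assumption 1]. By Theorem 4(i), this hypothesis holds at every minimizer when $m$ is fixed and $k$ is large.

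### 4.2 A Large Number of Balls

Let $\kappa_d$ be the kissing number, that is, the largest number of balls that can touch a given ball in a packing. For $d=2,3,4,8,24$ it equals $6$, $12$, $24$, $240$ and $196560$, respectively. These values are attained by the hexagonal, face-centered cubic, $D_4$, $E_8$ and Leech lattices [6, 22].

We call a *regular shell* any orthogonal image of the set of shortest vectors of the corresponding lattice, scaled to length $2$. For $d=3$ we also admit the twelve neighbors of a ball in the hexagonal close packing. We shall use the following known fact: in these five dimensions, if every ball of a packing touches $\kappa_d$ others, then the neighbors of each ball form a regular shell around it. This is elementary for $d=2$. It is due to Hales [15] for $d=3$, to de Laat, Leijenhorst and de Muinck Keizer [7] for $d=4$, and to Bannai and Sloane [2] for $d=8,24$.

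**Theorem 7** *Fix $d\in\{2,3,4,8,24\}$, $\theta\in[0,1)$ and $\epsilon>0$. Let $m\to\infty$ and $k/m\to\infty$ at arbitrary rates, and let $\boldsymbol x^\star$ be solutions of (1). For all but $o(m)$ indices $i$, the ball $B_i$ overlaps exactly $\kappa_d$ other balls $B_j$, and the set of the corresponding vectors $x_j^\star-x_i^\star$ is within Hausdorff distance $\epsilon$ of a regular shell.*

*Proof* We have $c_d(m)\le\kappa_dm/2$, and the $m$ lattice points nearest to the origin have $\kappa_dm/2-o(m)$ contacts. By Theorem 3, after deleting $o(m)$ balls, the remaining centers are at least $2-o(1)$ apart and form $\kappa_dm/2+o(m)$ overlapping pairs. Eventually each remaining ball overlaps at most $\kappa_d$ remaining balls, since otherwise a limit would contradict the definition of $\kappa_d$. Hence all but $o(m)$ of them overlap exactly $\kappa_d$ remaining balls.

Call a ball exceptional if it was deleted or does not have this property. Because the nonexceptional centers are separated, for each fixed $r$ only $o(m)$ centers lie within distance $r$ of an exceptional center.

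Suppose that the conclusion fails for a fixed positive proportion of the indices along a subsequence. We can then choose failing indices $i$ such that the distance from $x_i^\star$ to the exceptional centers tends to infinity. Translate $x_i^\star$ to the origin and extract a subsequence along which the configurations converge locally. The limit is a packing in which every ball touches $\kappa_d$ others. Thus $B_i$ eventually has exactly $\kappa_d$ neighbors, and their centers converge to a regular shell. This contradicts the choice of $i$. $\square$

## 5 Conclusions and Future Works

We have shown that, when the number of eigenvalues per ball tends to infinity, minimizing their sum over unions of equal balls reduces to maximizing the number of contacts in a packing. In this regime the question of regular patterns raised in [4] has an affirmative answer for every fixed number of discs.

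Several questions remain open. Our proofs give no explicit value of $k$ beyond which Theorem 4 applies, and it would be useful to know how this threshold grows with $m$. When there are several noncongruent sticky ground states, as for six discs, the expansion (15) does not decide among them.

Finally, the Tauberian argument needs a positive proportion of the eigenvalues, so it does not cover the minimization of $\lambda_k$ alone. In the plane, the constant $\sigma$ tends to $1$ as $\theta\to1$. This suggests that the minimizers of $\lambda_k$ might also approach sticky ground states, with overlaps close to $\lambda_k^{-1/2}$, at least for most $k$. A proof along the present lines would require pointwise estimates for the functions $\xi_1$ and $\xi_2$ in place of their averages.
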